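\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[colorlinks=true]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{invariant}[theorem]{Invariant}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\wtO}{\widetilde O}

\title{A Short Proof for Dynamic $k$-Median with\\
Worst-Case Update Time and Constant Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider metric $k$-median when clients arrive and depart one at a time
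and centers must stand at occupied locations. Fan recently showed that a
constant-factor approximation can be maintained against an adaptive
adversary with $\wtO(k)$ time and $O((1+\log\Delta)^3)$ center changes in
every update, where $\Delta$ is the aspect ratio. We give a short,
self-contained proof of this theorem, which also lowers the number of center
changes to an absolute constant. The main observation is that the center of
a concentrated cluster has a canonical position, which is unaffected by
changes elsewhere in the instance or the solution.
\end{abstract}

\part{Overview and Main Results}

\section{Introduction}

An instance of metric $k$-median consists of clients in a metric space and a
budget $k$. A solution opens at most $k$ centers at client locations, and
each client pays its distance to the closest center. In the fully dynamic
problem clients come and go, and a good solution is required after each
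change. Besides the approximation ratio, two costs matter: the time spent on
an update, and its \emph{recourse}, which counts the centers opened or
closed.

Bhattacharya, Costa, and Farokhnejad~\cite{BCF25} obtained a constant ratio
with $\wtO(k)$ time and $O(\log^2\Delta)$ recourse, both amortized.
Fan~\cite{Fan26} proved bounds that hold for each individual update, and we
know of no other proof of that result. Much of Fan's argument controls the
history of the centers, because repairing one center can force repairs of
its neighbors. We show that this history can be discarded. The algorithm
that results is simpler, and its recourse does not depend on $\Delta$.

\subsection{Model and Main Results}

We use the model of~\cite{Fan26}. The metric space $(X,d)$ is fixed, and its
nonzero distances lie in $[1,\Delta]$ for a known $\Delta$. The algorithm
runs on a randomized real RAM and obtains the distance between any two
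locations it has seen in constant time. Locations carry identifiers, which
we use to break ties. Optima over $X$ are assumed to be attained.

The input $P_t$ after $t$ updates is a multiset of unit-weight clients, and
$\supp(P_t)$ is the set of their locations. Put
$\cost_P(S)=\sum_{x\in P}d(x,S)$, and let $\OPT_k(P)$ be the least cost of a
set $S\subseteq\supp(P)$ with $|S|\le k$. An empty input costs zero. There
are $n_0$ initial clients and at most $T$ updates, each of which may depend
on all earlier outputs. Let $N=\max\{n_0+T,2k,2\}$ and $\delta\in(0,1)$. The
notation $\wtO$ hides factors polylogarithmic in $N$, $\Delta$, and
$1/\delta$.

\begin{theorem}[Fully dynamic metric $k$-median]\label{thm:main}
A randomized algorithm maintains sets $S_t\subseteq\supp(P_t)$ with
$|S_t|\le k$ under client insertions and deletions, with the following
guarantees.
\begin{enumerate}[label=(\roman*),nosep]
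\item On every execution the sets are feasible, initialization takes
$\wtO(k(n_0+k))$ time, each update takes $\wtO(k)$ time, and
$|S_t\mathbin\triangle S_{t-1}|=O(1)$.
\item For any adaptive adversary, with probability at least $1-\delta$ we
have $\cost_{P_t}(S_t)=O(\OPT_k(P_t))$ for all $t\le T$ at once.
\end{enumerate}
The constants in the recourse and in the approximation ratio are absolute.
\end{theorem}

This contains the main theorem of~\cite{Fan26}; see Table~\ref{tab}. The
proof uses no result from the clustering literature as a black box.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
Reference & Approximation & Update time & Recourse & Bounds\\
\midrule
\cite{BCGLP24} & $O(1/\varepsilon)$ & $\wtO(k^{1+\varepsilon})$
 & $\wtO(k^\varepsilon)$ & Amortized\\
\cite{BCF25} & $O(1)$ & $\wtO(k)$ & $O(\log^2\Delta)$ & Amortized\\
\cite{Fan26} & $O(1)$ & $\wtO(k)$ & $O((1+\log\Delta)^3)$ & Worst case\\
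Theorem~\ref{thm:main} & $O(1)$ & $\wtO(k)$ & $O(1)$ & Worst case\\
\bottomrule
\end{tabular}
\caption{Fully dynamic algorithms for metric $k$-median with small recourse.}
\label{tab}
\end{table}

\subsection{Main Technical Ingredients}

\paragraph{Canonical positions.}
We place a center by walking through heaviest balls of shrinking radius. If
most of a cluster lies in one small ball, all such walks that start nearby
merge. Repeating the walk therefore leaves the center where it is, even
after the neighboring centers have shifted (Lemma~\ref{lem:persist}). This
one lemma replaces the anchors, proxies, witness scales, rebase closures,
and certificate histories of~\cite{Fan26}.

\paragraph{Improving the solution in place.}
The algorithm works directly on the solution in service, by closing,
swapping, or moving one center at a time. Every intermediate solution can be
used. No second solution is built in the background, so we need no
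migration, persistent data structures, or deadlines. The same local steps
also take the place of the LP integrality gap and the static clustering
subroutines.

\paragraph{A summary on a fixed timetable.}
We compress the clients to $\wtO(k)$ weighted locations by layers of
sampling. Each layer is recomputed with its own fixed period, from the last
finished output of the layer above. No computation is ever restarted, and a
one-line induction bounds the age of every layer.

\paragraph{Organization.}
Section~\ref{sec:overview} outlines five steps.
Sections~\ref{sec:1}--\ref{sec:5} carry them out in the same order, and the
last of these proves Theorem~\ref{thm:main}.

\subsection{Relation to Earlier Work}

Lattanzi and Vassilvitskii~\cite{LV17} introduced consistent clustering.
Fichtenberger et al.~\cite{FLNS21} introduced centers that are robust at
every scale, together with rounds in which a few centers are closed to make
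room for new points. These ideas were extended to deletions in~\cite{BCF25}
through a two-sided stability lemma. We keep that outline. The parameter
$b(Q)$ of Section~\ref{sec:4} and its Lipschitz property are from
Fan~\cite{Fan26}, with a different constant. The lazy inequalities and the
projection in Section~\ref{sec:1} are from~\cite{BCGLP24}.

Our local steps also have known sources. The capture argument is that of Arya
et al.~\cite{AGK04}, in the form given in~\cite{GT08}.
Lemma~\ref{lem:close} is the one-step bound for reverse greedy~\cite{CKY06}.
The sampled swap is due to Lattanzi and Sohler~\cite{LS19}, and Choo et
al.~\cite{CGPR20} showed that it progresses faster when few clusters are
badly served. The walk through heaviest balls, and the charging in
Lemma~\ref{lem:replace}, follow the online median algorithm of Mettu and
Plaxton~\cite{MP03}; see also~\cite{DS24}. Closing one color class of a
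nearest-neighbor graph is an idea from LP rounding~\cite{CGTS02}.

The summary is built by successive sampling~\cite{MP04}, which was made
dynamic in~\cite{BCLP23} and given worst-case bounds by Grilnberger and
Skarlatos~\cite{GS26}. We take the gradual exchange of two summaries
from~\cite{GS26}, in the weighted form of~\cite{Fan26}. Periodic background
rebuilding is a classical device~\cite{OvL81}. For $k$-center, constant
worst-case recourse was already known~\cite{LHGRJ24,FS25,GS26}.

To our knowledge, the new parts are Lemma~\ref{lem:persist}, the in-place
rounds that rest on it, and the fixed timetable for the sampling layers.

\section{Algorithm Overview}\label{sec:overview}

Steps 1--4 solve a weighted instance on $m$ locations in $\wtO(m+k)$ time per
change of a weight. Step~5 reduces the original problem to the case
$m=\wtO(k)$.

\paragraph{Step 1: Lazy updates and projection.}
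Opening a center at a changed location keeps the cost from rising. A
projection lets us ignore whether centers stand at occupied locations. What
remains is to find room for the added centers and to follow the optimum when
it falls.

\paragraph{Step 2: Closing and swapping.}
We make room by closing the center whose loss is smallest. If some good
solution differs from ours in $q$ centers, then $O(q)$ sampled swaps either
bring us within a constant of it or divide our cost by any chosen constant.
We therefore want $q$ to be small.

\paragraph{Step 3: Canonical positions.}
A center at its canonical position can stand in for a nearby optimal center.
So $q$ only has to count centers that are misplaced or have no optimal center
nearby. Up to a constant, their number is at most the number of recent
operations plus the number of centers that are cheap to close.

\paragraph{Step 4: Stability windows and rounds.}
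When $u$ centers are cheap to close, the optimum is stable for $\Omega(u)$
updates. A round of that length has time to close, swap, and move $O(u+1)$
centers at a constant rate.

\paragraph{Step 5: Weighted summaries.}
Each client update becomes a constant number of weight changes in a small
summary, and we run the weighted algorithm on the summary.

\part{The Five-Step Construction}

\section{Step 1: Lazy Updates and Projection}\label{sec:1}

A \emph{weighted instance} $Q$ gives each location an integer weight
$w(x)\ge0$. Its support, the set of locations of positive weight, has size at
most $m$. An \emph{edit} changes one weight by any amount. Internally, a
solution is a nonempty \emph{list} $S$ of centers, which may lie anywhere in
$X$ and may share locations. Its size counts repetitions, and $S+J$ denotes
concatenation. Write
\[
 \Phi_Q(S;Y)=\sum_{x\in Y}w(x)d(x,S),\qquad \Phi_Q(S)=\Phi_Q(S;X),\qquad
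 F_j(Q)=\min_{|S|=j}\Phi_Q(S)\quad(j\ge1).
\]
The value $F_j$ is nonincreasing in $j$. We omit $Q$ when it is clear.
Balls $\Ball(y,r)$ are closed.

\begin{lemma}[Lazy inequalities]\label{lem:lazy}
Let $Q'$ arise from $Q$ by $h$ edits, and let $J$ list their locations. Then
\[
 \Phi_{Q'}(S+J)\le\Phi_Q(S),\qquad F_{j+h}(Q')\le F_j(Q),\qquad
 F_{j+h}(Q)\le F_j(Q').
\]
\end{lemma}
\begin{proof}
Locations in $J$ pay nothing to $S+J$, and all other weights agree. For the
last two claims, take $S$ optimal and use the symmetry between $Q$ and $Q'$.
\end{proof}

\begin{lemma}[Projection]\label{lem:project}
For a list $S$ of $O(k)$ centers and a set $Y$ of at most $m$ locations, one
can maintain $\Pi\subseteq Y$ with $|\Pi|\le|S|$ and $d(x,\Pi)\le2d(x,S)$ for
all $x\in Y$. An insertion or deletion in $S$ or $Y$ takes $\wtO(m+k)$ time
and changes at most two elements of $\Pi$.
\end{lemma}
\begin{proof}
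Keep the centers in a queue. Each holds its own point of $Y$, or holds
nothing, which counts as infinitely far away. Let $\Pi$ be the set of held
points, and call the other points free. The invariant is that a center's
holding is at least as close to it as every free point and every point held
later in the queue. If $x$ is free and $s$ is its nearest center, then $s$
holds a point within $d(x,s)$ of itself. This gives the distance bound.

A new center joins the back of the queue and takes the nearest free point,
if there is one. A new point is carried through the queue from the front.
Each center exchanges its holding for the carried item if that item is
strictly closer, and whatever is carried out at the end becomes free. The
invariant survives, because the only new item behind a center is the one it
passed on. To delete a center, remove it and treat its holding as a new
point. To delete a held point, remove it together with its center, and insert
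that center anew. A free point is simply removed.
\end{proof}

\section{Step 2: Closing and Swapping}\label{sec:2}

Assign each location of $X$ to one nearest center of $S$, and let $V(s)$ be
the resulting \emph{cell} of $s$. Given a finite set $O$, say that $s$
\emph{captures} the points of $O\cap V(s)$. If $o$ is a point of $O$ nearest
to $x$ and $s$ captures $o$, then
\begin{equation}\label{eq:capture}
 d(x,s)\le d(x,o)+d(o,S)\le d(x,S)+2d(x,O).
\end{equation}
A \emph{cheapest closing} removes the center of $S$ whose removal raises the
cost least.

\begin{lemma}[Closing]\label{lem:close}
If $1\le a<|S|$, a cheapest closing raises the cost by at most
$2F_a/(|S|-a)$.
\end{lemma}
\begin{proof}
Let $O$ attain $F_a$. At least $|S|-a$ centers capture nothing. By
\eqref{eq:capture}, closing such a center $s$ adds at most $2\Phi(O;V(s))$,
and these amounts sum to at most $2F_a$.
\end{proof}

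A \emph{trial} draws a location $y$ with probability $w(y)d(y,S)/\Phi(S)$,
opens it, and makes a cheapest closing. It does nothing if $\Phi(S)=0$. A
trial never raises the cost, since it may close $y$ again.

\begin{lemma}[Swapping]\label{lem:swap}
Let $G$ be a set of at most $|S|$ locations, of which at most $q$ carry no
center of $S$. If $\Phi(S)>120\Phi(G)$, then with probability at least $1/8$ a
trial lowers the cost by at least $\Phi(S)/(8q)$.
\end{lemma}
\begin{proof}
Suppose $n$ points of $G$ share their captor with another point. They have at
most $n/2$ captors, so $|G|\le|S|$ implies that at least $n/2$ centers capture
nothing. Hence we can give each $o\in G$ a partner $s_o\in S$ that captures no
point other than $o$, using each center at most twice.

Let $X_o$ be the cell of $o$ with respect to $G$, and put
\[
 a_o=\Phi(S;X_o),\qquad g_o=\Phi(G;X_o),\qquad e_o=\Phi(G;V(s_o)).
\]
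Call $o$ \emph{useful} if $a_o>10(g_o+e_o)$ and $a_o\ge\Phi(S)/(4q)$. Points
that fail the first test have $\sum a_o\le30\Phi(G)\le\Phi(S)/4$. A point
carrying a center of $S$ has $a_o\le g_o$, so at most $q$ points pass the
first test. The useful points therefore have $\sum a_o\ge\Phi(S)/2$.

Fix a useful $o$, and let $W=w(X_o)$. By Markov's inequality, the locations
$y\in X_o$ with $d(y,o)\le2g_o/W$ weigh at least $W/2$. Any such $y$ serves
$X_o$ at cost at most $3g_o$. Thus $Wd(y,S)\ge a_o-3g_o\ge a_o/2$, and the
trial draws one of these locations with probability at least
$a_o/(4\Phi(S))$. In that case it may close $s_o$, send $X_o$ to $y$, and
reassign the rest of $V(s_o)$ by \eqref{eq:capture}. This saves at least
$a_o-3g_o-2e_o\ge a_o/2\ge\Phi(S)/(8q)$. Summing the probabilities over the
useful points gives at least $1/8$.
\end{proof}

A \emph{swap} evaluates $\lceil8\ln(1/\xi)\rceil$ independent trials on the
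same list and applies only the best one. The swap \emph{succeeds} if it
saves $\Phi(S)/(8q)$ for every pair $(G,q)$ allowed by Lemma~\ref{lem:swap}.
Applying the lemma to a pair with the least $q$ shows that a swap fails with
probability at most $\xi$.

\section{Step 3: Canonical Positions}\label{sec:3}

In this section all lists have at least two centers. Let $\rho(s)$ be the
distance from $s$ to the nearest other center of $S$, possibly zero. The
\emph{territory} of $s$ is $\{x:d(x,s)<\rho(s)/2\}$. It lies in $V(s)$, so
territories are disjoint.

\subsection{Centers That Are Cheap to Close}

Fix $\Gamma=10^4$. Sending the cell of $s$ to the nearest other center adds
at most $\ell(s)=\rho(s)w(V(s))$ to the cost. Define
\[
 u(S)=\max\Bigl\{|A|:\ A\subseteq S,\ \sum_{s\in A}\ell(s)\le\Gamma\Phi(S)\Bigr\}.
\]
A center $s$ is \emph{tight} if $\Gamma\Phi(S;V(s))<\ell(s)$. It is
\emph{matched} to a set $O$ if $d(s,O)<\rho(s)/50$.

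\begin{lemma}[Few exceptions]\label{lem:few}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item At most $u(S)$ centers are not tight.
\item If $\Phi(O)\le2\Phi(S)$, at most $u(S)$ centers are not matched to $O$.
\item With $r=\lceil u(S)/3\rceil$, we have $r<|S|$ and
$F_{|S|-r}\le2\Gamma\Phi(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), sum $\ell(s)\le\Gamma\Phi(S;V(s))$ over the centers that are not
tight. For (b), an unmatched $s$ has $\rho(s)\le50(d(x,S)+d(x,O))$ for all
$x\in V(s)$. The unmatched centers thus have $\sum\ell(s)\le150\Phi(S)$.

For (c), join each center to one nearest other center. No subgraph of this
graph has more edges than vertices, so it is $3$-colorable. Close $r$ centers
of one color from a set $A$ attaining $u(S)$. Their chosen neighbors stay
open, so the cost rises by at most $\Gamma\Phi(S)$.
\end{proof}

\subsection{The Descent}

Let $y$ be a location and $r$ a power of two, possibly below one. A
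\emph{step at radius $r$} has as candidates the support locations
$z\in\Ball(y,5r)$. It replaces $y$ by the candidate maximizing
$w(\Ball(z,r))$, with ties broken by identifier, and keeps $y$ if there is no
candidate. The \emph{descent from $(y,r)$} takes steps at radii
$r,r/2,r/4,\dots$. The location cannot change once five times the radius is
below one, so the descent has an endpoint. By summing the radii, we see that
all locations visited and all balls weighed lie in $\Ball(y,10r)$.

For a center with $\rho(s)>0$, let $r_s$ be the power of two in
$(\rho(s)/200,\rho(s)/100]$. The \emph{canonical position} $p(s)$ is the
endpoint of the descent from $(s,r_s)$. This descent takes place inside
$\Ball(s,\rho(s)/10)$. If $\rho(s)=0$, put $p(s)=s$. A center is
\emph{misplaced} if $p(s)\ne s$.

\begin{lemma}[Replacement]\label{lem:replace}
Let $A\subseteq S$ consist of centers matched to $O$. Each $s\in A$ has a
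point $o_s\in O$ in its territory such that replacing every $o_s$ by $p(s)$
multiplies $\Phi(O)$ by at most $43$. In particular, moving any subset of the
centers of $S$ to their canonical positions multiplies $\Phi(S)$ by at most
$43$.
\end{lemma}
\begin{proof}
Fix $s\in A$. Let $y_r$ be the location after the step at radius $r$, and put
$y_{2r_s}=s$. Since $s$ is matched, $d(y_r,O)\le2r$ holds for $r=2r_s$. If it
holds for all smaller $r$, then $p(s)\in O$, and we take $o_s=p(s)$ at no
cost. Otherwise let $r$ be the largest radius at which it fails, and let
$o_s\in O$ be nearest to $y_{2r}$. Then
\[
 d(o_s,y_{2r})\le4r,\qquad d(o_s,p(s))\le14r,\qquad
 d(o_s,s)\le14r_s<\rho(s)/2 .
\]

Send the demand served by $o_s$ to $p(s)$, at an extra cost of at most $14r$
per unit. For demand outside $\Ball(o_s,r/2)$, this is at most $28$ times its
old cost. If $\Ball(o_s,r/2)$ contains a support location $z$, then $z$ was a
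candidate at radius $r$, and so
\[
 w(\Ball(o_s,r/2))\le w(\Ball(z,r))\le w(\Ball(y_r,r)).
\]
The last ball lies in $V(s)$, and all its points are farther than $r$ from
$O$. The extra cost for demand inside $\Ball(o_s,r/2)$ is therefore at most
$14\Phi(O;V(s))$. Summing over $A$ gives the factor $1+28+14$.

For the final claim, let $O$ be the set of locations of $S$. Every center
with $\rho(s)>0$ is matched, and its territory forces $o_s=s$.
\end{proof}

The next lemma is the source of constant recourse. Note that it charges
nothing for the moves that turn $S$ into $\widehat S$, however many there are.

\begin{lemma}[Persistence]\label{lem:persist}
Let $\widehat S$ be obtained by moving every center of $S$ to its canonical
position for $(Q,S)$. Let $(Q',S')$ arise from $(Q,\widehat S)$ by $n$
operations, each an edit, an opening, or a closing. Then at most $u(S)+3n$
centers are misplaced in $(Q',S')$, where $u(S)$ is computed in $Q$.
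\end{lemma}
\begin{proof}
Fix a tight center $s$ of $S$, and write $\rho=\rho(s)$ and $p=p(s)$. We first
show that, in $Q$,
\begin{equation}\label{eq:merge}
 \text{the descent from $(p,r)$ ends at $p$ whenever }
 \rho/500\le r\le\rho/20.
\end{equation}
Let $W=w(V(s))$ and $\kappa=\rho/5000$. By tightness and Markov's inequality,
$w(\Ball(s,\kappa))>W/2$. Call a pair $(y,r)$ \emph{central} if
$2\kappa\le r\le\rho/20$ and $d(y,s)\le3r$.

Consider a step from a central pair. Its candidates include every support
location in $\Ball(s,3r/2)$, and it weighs only balls inside
$\Ball(s,9r)\subseteq V(s)$. The ball of a candidate in $\Ball(s,\kappa)$
contains $\Ball(s,\kappa)$, so it weighs more than $W/2$. The ball of a
candidate outside $\Ball(s,3r/2)$ misses $\Ball(s,\kappa)$, so it weighs less
than $W/2$. The step therefore chooses the best support location in
$\Ball(s,3r/2)$, whatever $y$ is. The next pair is again central, unless
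$r/2<2\kappa$.

It follows that all descents from central pairs are at the same location
after the step at the radius $r_1\in[2\kappa,4\kappa)$, and they share an
endpoint. The pair $(s,r_s)$ is central, so this endpoint is $p$. Moreover,
$d(s,p)\le3r_1/2+5r_1<26\kappa<3\rho/500$. Hence the pairs in
\eqref{eq:merge} are central, which proves \eqref{eq:merge}.

Now set aside three kinds of centers of $S'$. At most $n$ are newly opened.
At most $u(S)$ come from centers of $S$ that are not tight. At most $2n$ have
the location of an operation in their territory for $\widehat S$ or in their
territory for $S'$, because each of the two families is disjoint.

Any other center is $p=p(s)$ for a tight $s$. Let $\hat\rho$ and $\rho'$ be its
distances to the nearest other center in $\widehat S$ and in $S'$. In passing
from $S$ to $\widehat S$, each of two centers moves by at most a tenth of the
distance between them, so $0.8\rho\le\hat\rho\le1.2\rho$. No center was opened
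in the first territory, so $\rho'\ge\hat\rho/2$. None was closed in the
second, so $\hat\rho\ge\rho'/2$. Thus $0.4\rho\le\rho'\le2.4\rho$, and the
descent of $p$ in $(Q',S')$ starts at a radius covered by \eqref{eq:merge}.
It stays in the second territory, where $Q'$ agrees with $Q$. So it ends at
$p$.
\end{proof}

\section{Step 4: Stability Windows and Rounds}\label{sec:4}

Until the proof of Theorem~\ref{thm:weighted}, assume $k\ge2$. Fix the
constants
\[
 C=5\cdot10^5,\qquad M=C+6,\qquad D=60\Gamma M,\qquad K=10D^2(3\Gamma M)^8 .
\]

\subsection{Estimating the Window}

The \emph{stability window} of an instance is
\[
 b=b(Q)=\max\{h\in\{0,\dots,k-1\}:F_{k-h}\le2F_{k+h}\}.
\]
By monotonicity, $F_{k-h}\le2F_{k+h}$ for every $h\le b$. The algorithm never
computes $b$, but $u(S)$ estimates it.

\begin{lemma}[Window]\label{lem:window}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item An edit changes $b$ by at most one.
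\item If $|S|=k$, then $u(S)\ge b$.
\item If $2\le|S|\le k$ and $\Phi(S)\le MF_{k-1}$, then $u(S)<D(b+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Q'$ be one edit away from $Q$, and let $b\ge1$. By
Lemma~\ref{lem:lazy},
$F_{k-b+1}(Q')\le F_{k-b}(Q)\le2F_{k+b}(Q)\le2F_{k+b-1}(Q')$. Thus
$b(Q')\ge b-1$, and the other direction is symmetric.

(b) Let $O$ attain $F_{k-b}$, so that $\Phi(O)\le2F_k\le2\Phi(S)$. Territories
are disjoint, so at most $k-b$ centers are matched to $O$. Apply
Lemma~\ref{lem:few}(b).

(c) Put $h=b+1$ and suppose $u(S)\ge Dh$. Lemma~\ref{lem:few}(c) gives an $r$
with $20\Gamma Mh\le r<k$ and
$F_{k-r}\le2\Gamma MF_{k-1}\le2\Gamma MF_{k-h}$. Apply $2h$ cheapest closings
to an optimal list of size $k+h$. By Lemma~\ref{lem:close} with $a=k-r$,
\[
 F_{k-h}\le F_{k+h}+2h\cdot\frac{2F_{k-r}}{r-h}\le F_{k+h}+\tfrac12F_{k-h}.
\]
This contradicts the maximality of $b$.
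\end{proof}

\subsection{The Algorithm and Its Analysis}

The algorithm keeps a list $S$, a buffer $J$ of edited locations, and a frozen
copy $Q$ of the instance. All closings, swaps, and canonical positions are
computed with the weights of $Q$.

\begin{algorithm}[H]
\caption{Processing one edit}\label{alg}
\begin{enumerate}[itemsep=0.3em]
\item \textbf{Buffer.} Append the edited location to $J$.
\item \textbf{Begin a round, if the last one is over.} Freeze the current
instance as $Q$. Replace $S$ by $S+J$, empty $J$, and make one cheapest
closing. Put $H=\lfloor u(S)/(2D)\rfloor$ and $B=H+1$. The round lasts for $B$
edits, including this one. Its tasks are, in order:
 \begin{enumerate}[label=(\roman*),nosep]
 \item $H$ cheapest closings;
 \item $KB$ swaps;
 \item one task that computes all canonical positions;
 \item one task for each misplaced center, moving it to the position just
 computed, up to a limit of $7KB$ moves.
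 \end{enumerate}
\item \textbf{Work.} Perform the next $9K$ tasks, or all that remain.
\item \textbf{Serve.} Output the projection of $S+J$ onto the current support
(Lemma~\ref{lem:project}).
\end{enumerate}
\end{algorithm}

We start with $|S|=k$ and $J$ empty. The following facts hold on every
execution. A round has at most $9KB$ tasks, so it completes them all. It
starts its tasks with $k$ centers, and it ends with $|S|=k-H$ and $|J|=H$. The
next round therefore also starts its tasks with $k$ centers. Since
$H\le k/(2D)$, we always have $|S|\ge2$. If $|J|=j$ at the time of an output,
at least $j$ closings in (i) have been made, so $|S+J|\le k$. Finally, an edit
changes $S+J$, and hence the output, in only $O(K)$ places.

\begin{invariant}[End of a round]\label{inv}
We have $2H\le b(Q)$ and $\Phi_Q(S)\le CF_{k+H}(Q)$. Moreover, $S$ was obtained
by moving all centers of a list $S^\circ$ to their canonical positions, where
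$\Phi_Q(S^\circ)\le MF_{k-1}(Q)$.
\end{invariant}

\begin{lemma}[One round]\label{lem:round}
Suppose Invariant~\ref{inv} holds after some round and all swaps of the next
round succeed. Then the invariant holds after that round too. At each of its
outputs, $S+J$ costs at most $86MF_k$ on the current instance.
\end{lemma}
\begin{proof}
Mark quantities of the earlier round by a minus sign, and let $S^\circ$ be the
list in its invariant. In the new round, let $S_0$, $S_1$, and $S_2$ be the
lists before (i), after (i), and after (ii).

\emph{Closings.} The instance $Q$ is $H^-+1$ edits away from $Q^-$. By
Lemma~\ref{lem:lazy}, the merged list of $k+1$ centers costs at most
$CF_{k+H^-}(Q^-)\le CF_{k-1}$. Lemma~\ref{lem:close} with $a=k$ gives
$\Phi(S_0)\le(C+2)F_{k-1}$. Then $b\le u(S_0)<D(b+1)$ by
Lemma~\ref{lem:window}, so
\begin{equation}\label{eq:H}
 2H\le b,\qquad b+1\le2DB,\qquad F_{k-H}\le2F_{k+H}.
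\end{equation}
As $b-H\ge H$, Lemma~\ref{lem:close} with $a=k-b$ shows that the closings in
(i) add at most $2F_{k-b}\le4F_{k-1}$ in total. Therefore
\begin{equation}\label{eq:M}
 \Phi(S_2)\le\Phi(S_1)\le MF_{k-1}.
\end{equation}

\emph{Few centers are misplaced.} By Lemma~\ref{lem:window}(a),
$b\ge b^--H^--1\ge b^-/2-1$. Thus $b^-\le2b+2$ and $H^-\le b+1$.
Lemma~\ref{lem:window}(c), applied in $Q^-$, gives $u(S^\circ)\le3D(b+1)$. The
pair $(Q,S_1)$ arises from the end of the earlier round by
$2(H^-+1)+H+1\le5(b+1)$ operations. By Lemma~\ref{lem:persist}, at most
$(3D+15)(b+1)\le4D(b+1)$ centers of $S_1$ are misplaced. Each swap adds two
operations, so the bound for $S_2$ is $4D(b+1)+6KB\le7KB$. Hence (iv) moves
every misplaced center.

\emph{A good solution lies nearby.} Let $O$ be a set of at most $k-H$
locations attaining $F_{k-H}$, so that $\Phi(O)\le\Phi(S_2)\le\Phi(S_1)$. By
Lemmas~\ref{lem:few}(b) and~\ref{lem:window}(c), at most $D(b+1)$ centers of
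$S_1$ are not matched to $O$. Apply Lemma~\ref{lem:replace} to the matched
ones. We get a set $G$ with $|G|\le k-H$ and $\Phi(G)\le43F_{k-H}$. It contains
every center of $S_1$ that is matched and not misplaced, and these centers
have distinct locations. So at most
\[
 q:=10D^2B\ge5D(b+1)
\]
points of $G$ carry no center of $S_1$. After $i$ swaps, at most $q+i$ points
of $G$ carry no center.

\emph{The final cost.} If $\Phi(S_2)\le120\Phi(G)$, then by
Lemma~\ref{lem:replace} the round ends with cost at most
$43\cdot120\cdot43\,F_{k-H}$. Otherwise Lemma~\ref{lem:swap} applied to $G$ at
every swap, and
\[
 0<\Phi(S_2)\le\Phi(S_1)\prod_{i=0}^{KB-1}\Bigl(1-\frac1{8(q+i)}\Bigr)
 \le MF_{k-1}\Bigl(\frac q{KB}\Bigr)^{1/8}=\frac{F_{k-1}}{3\Gamma}.
\]
This forces $u(S_2)=0$, since otherwise Lemma~\ref{lem:few}(c) would give
$F_{k-1}\le2\Gamma\Phi(S_2)$. So all $k-H$ centers of $S_2$ are matched to $O$.
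Lemma~\ref{lem:replace} then replaces all of $O$, and the result is exactly
the final list. Its cost is at most $43F_{k-H}$. In both cases \eqref{eq:H}
bounds the final cost by $CF_{k+H}$. Together with \eqref{eq:H} and
\eqref{eq:M}, this restores the invariant.

\emph{The outputs.} If $H=0$, the only output comes after the last task, when
$\Phi_Q(S)\le CF_k$. If $H\ge1$, then \eqref{eq:M}, Lemma~\ref{lem:replace},
and \eqref{eq:H} give $\Phi_Q(S)\le43MF_{k-1}\le86MF_{k+H}(Q)$ throughout the
round. The current instance $Q'$ is at most $H$ edits away from $Q$, and $J$
lists these edits. By Lemma~\ref{lem:lazy}, $\Phi_{Q'}(S+J)\le\Phi_Q(S)$ and
$F_{k+H}(Q)\le F_k(Q')$.
\end{proof}

\subsection{Data Structures and the Weighted Guarantee}

\begin{theorem}[Weighted algorithm]\label{thm:weighted}
Consider $O(T)$ adaptive edits to an instance of initial total weight at most
$N$, whose support never exceeds $m$ locations. One can maintain at most $k$
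centers in the support with $\wtO((m+k)^2)$ initialization time, and with
$\wtO(m+k)$ time and $O(1)$ recourse per edit, on every execution. With
probability at least $1-\delta/2$, every output costs at most $172MF_k$.
\end{theorem}
\begin{proof}
For $k=1$, maintain $\Phi(\{y\})$ for each support location $y$, in $O(m)$
time per edit, and output the best. It costs at most $2F_1$, as the support
location nearest to an optimal center shows. Now let $k\ge2$.

\emph{Initialization.} Start with $k$ copies of any location. If none has
been seen, use a dummy at distance $\Delta$ from all others, which changes no
$F_j$. Perform $\lceil8k\ln(2N\Delta)\rceil$ swaps, and then move all centers
to their canonical positions. While the cost exceeds $120F_k$, a successful
swap multiplies it by at most $1-1/(8k)$. The cost starts at no more than
$N\Delta$, and a cost below one is zero. So successful swaps reach cost at
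most $120F_k$. By Lemma~\ref{lem:replace}, Invariant~\ref{inv} then holds with
$H=0$.

\emph{Approximation.} The input of a swap is fixed before its samples are
drawn, so it fails with probability at most $\xi$ given the entire past.
There are at most $\lceil8k\ln(2N\Delta)\rceil+O(T)$ swaps. Let $\xi$ be
$\delta/2$ divided by this number. When all swaps succeed,
Lemmas~\ref{lem:round} and~\ref{lem:project} give the factor $172M$.

\emph{Time.} Keep a row for each location that is in $\supp(Q)$, is in $J$, or
carried a center when the round began. There are $O(m+k)$ rows. They cover
the current support, and they cover all centers, because tasks open centers
only in $\supp(Q)$. A row consists of two binomial heaps, with handles to
their entries, holding the distances to $S$ and to $J$. An edit builds at most
one row and adds an entry to each row. Opening or closing a center changes one
entry per row. When a round begins, we meld the two heaps of each row and drop
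the rows no longer needed. Each of these actions takes $\wtO(m+k)$ time.

The two smallest distances to $S$ in each row give the cells, the values
$\rho(s)$, and the cost of every possible closing. A cheapest closing or a
trial therefore takes $\wtO(m+k)$ time. So does finding $u(S)$, by sorting the
values $\ell(s)$.

We also maintain $w(\Ball(y,r))$ in the current instance, for all support
locations $y$ and all powers of two $r\in[1/4,\Delta]$. Updating this table
after an edit takes $\wtO(m)$ time, as does copying it when $Q$ is frozen. A
step in the descent of $s$ scans the entries for the support locations in
$V(s)$. The cells are disjoint, so all descents together take $\wtO(m+k)$
time. Thus every task takes $\wtO(m+k)$ time, and both time bounds follow.
\end{proof}

\section{Step 5: Weighted Summaries and Composition}\label{sec:5}

We return to unit-weight clients. Every insertion creates a new client, even
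at a location used before, and we log all insertion and deletion times. Put
\[
 L=\lceil\log_2N\rceil,\qquad
 \sigma=\Bigl\lceil5k\ln\frac{2kL(T+1)}\delta\Bigr\rceil,\qquad
 \beta=\sigma L,\qquad\beta_i=2^i\beta .
\]

\subsection{The Timetable}

A \emph{job} has a level $i$ and a date $\tau$. It produces some
\emph{clusters} of clients, and a \emph{remainder} of at most $8\beta_i$
clients. Level $L$ has a single job, dated $0$, with no clusters and remainder
$P_0$. Each level $0\le i<L$ has a job for every multiple $\tau$ of $\beta_i$.
The jobs dated $0$ run during initialization, from the top level down. Any
other job starts after update $\tau$ and is spread over the next $\beta_i$
updates. It proceeds as follows.
\begin{enumerate}[itemsep=0.2em]
\item Take as \emph{parent} the latest job of level $i+1$ finished by time
$\tau$. Let $U$ consist of the clients of $P_\tau$ that are in the parent's
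remainder or were inserted after the parent's date.
\item If $|U|\le8\beta_i$, make $U$ the remainder and put $\nu=0$. Otherwise
draw $\sigma$ independent uniform samples from $U$. The $8\beta_i$ clients
farthest from the samples form the remainder. Each other client joins the
cluster of its nearest sample, and $\nu$ is the largest distance used.
\end{enumerate}

The parent's date is at least $\tau-3\beta_i$. Indeed, the last multiple of
$\beta_{i+1}$ up to $\tau$ is at least $\tau-\beta_i$, and either that multiple
is zero or the job dated $2\beta_i$ earlier has finished. (On level $L$ it is
zero, as $T<\beta_L$.) Hence $|U|\le8\beta_{i+1}+3\beta_i=19\beta_i$. A job
takes $\wtO(k\beta_i)$ time, so all levels together use $\wtO(k)$ time per
update. The jobs dated $0$ have $|U|\le n_0$ and take $\wtO(k(n_0+1))$ time.

Call a job \emph{good} if $\nu=0$, or if every set $O$ of at most $k$ locations
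leaves more than $4\beta_i$ clients of $U$ at distance at least $\nu/2$.

\begin{lemma}[Sampling]\label{lem:sample}
With probability at least $1-\delta/2$, all jobs are good.
\end{lemma}
\begin{proof}
Condition on everything before a job draws its samples, which fixes $U$. Let
$\lambda$ be least such that all but at most $4\beta_i$ clients of $U$ can be
split into at most $k$ groups of diameter at most $\lambda$. Fix such groups.
A group with at least $4\beta_i/k$ clients receives no sample with probability
at most $(1-4/(19k))^\sigma\le e^{-\sigma/(5k)}$.

Suppose all these large groups receive a sample. Then at most $8\beta_i$
clients are farther than $\lambda$ from the samples, so $\nu\le\lambda$. A set
$O$ violating goodness would split all but at most $4\beta_i$ clients into at
most $k$ groups of diameter less than $\nu$, against the choice of $\lambda$.
Take a union bound over the $k$ groups in each of at most $L(T+1)$ jobs.
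\end{proof}

\subsection{The Summary}

After update $n\beta$, for $n=0,1,\dots$, we form a partition $\mathcal P_n$
of the current clients. Take the latest finished job of level $0$. The parts
are the clusters of this job and of its ancestors, together with a singleton
for each client that is in its remainder or was inserted after its date.
Deleted clients are always left out. Each job splits exactly the clients not
clustered by its ancestors, so this is a partition. It has at most
$\sigma L+8\beta+\beta=10\beta$ parts.

Each part is \emph{active} or inactive. All parts of $\mathcal P_0$ start
active, and those of later partitions start inactive. A cluster used by two
partitions counts as two parts. \emph{Block $n$} consists of updates
$n\beta+1,\dots,(n+1)\beta$. A client inserted in block $n$ is added to
$\mathcal P_n$ as an active singleton, so a partition never has more than
$11\beta$ parts. During block $n\ge1$ we first activate the original parts of
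$\mathcal P_n$ and then deactivate all parts of $\mathcal P_{n-1}$, treating
$21$ parts per update. This finishes within the block. Every current client
is always in one or two active parts.

Each nonempty active part contributes its current size as weight at the
location of one current member, its \emph{representative}. The sum of these
contributions is the summary $Q_t$. Thus $\supp(Q_t)\subseteq\supp(P_t)$ and
$|\supp(Q_t)|\le22\beta$.

At time $t$, the two partitions in use satisfy the following age bound:
\begin{equation}\label{eq:age}
 \text{their jobs of level $i$ have dates at least $t-3\beta_i$.}
\end{equation}
For $i=0$, the job of $\mathcal P_n$ has date at least $(n-1)\beta$, and
$\mathcal P_n$ is last used at time $(n+2)\beta$. Passing to a parent turns the
bound $3\beta_i$ into $3\beta_i+3\beta_i=3\beta_{i+1}$.

\begin{lemma}[Maintenance]\label{lem:maintain}
On every execution, an update takes $\wtO(k)$ time and changes at most $25$
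weights of the summary.
\end{lemma}
\begin{proof}
A job stores each cluster as a linked list of current members with a counter,
and keeps a dictionary from clients to list positions. The first member is the
representative. A running job skips a client that is already deleted when it
is about to be listed. Each partition has a similar dictionary for its
singletons. Remainders are never modified.

A deletion at time $t$ is applied to the singletons of the two partitions in
use, and to all jobs whose dates meet the bound in \eqref{eq:age}. There are
at most four such jobs per level, and the clusters of older jobs are never
used again. Forming $\mathcal P_n$ takes $\wtO(\beta)=\wtO(k)$ time, since
clusters are included by reference.

Activating or deactivating a part changes at most one weight, as does an
insertion. A deletion affects at most two active parts, and it changes at most
two weights for each of them.
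\end{proof}

Let $E$ be the sum, over all active parts, of the distances from their members
to their representatives.

\begin{lemma}[Transportation]\label{lem:transport}
If all jobs are good, then $E\le176\OPT_k(P_t)$ after every update $t$.
\end{lemma}
\begin{proof}
Let $d_1\ge d_2\ge\cdots$ be the distances from the current clients to an
optimal solution, followed by zeros. Fix one of the two partitions in use,
and let $\nu_i$ be the value $\nu$ of its job on level $i$. By
\eqref{eq:age}, at most $3\beta_i$ clients of that job's set $U$ have been
deleted. Goodness therefore gives $\nu_i\le2d_{\beta_i}$. The job clustered at
most $11\beta_i$ clients, and each is within $2\nu_i$ of its representative.
Singletons contribute nothing. With $\beta_{-1}=0$, the partition contributes
at most
\[
 44\sum_i\beta_id_{\beta_i}\le88\sum_i\ \sum_{\beta_{i-1}<j\le\beta_i}d_j
 \le88\OPT_k(P_t).\qedhere
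\]
\end{proof}

\subsection{Composition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the algorithm of Theorem~\ref{thm:weighted} on the summary, whose initial
weight is $n_0$. After each client update, pass it the changed weights as at
most $25$ edits, and publish its last output as $S_t$. Even between these
edits, the support has size at most $m=22\beta+25=\wtO(k)$. We have
$S_t\subseteq\supp(Q_t)\subseteq\supp(P_t)$ and $|S_t|\le k$. An update takes
$\wtO(k)$ time and has $O(1)$ recourse. Initialization takes
$\wtO(k(n_0+1)+k^2)$ time. None of these claims depends on the random choices.

With probability at least $1-\delta$, all jobs are good and the guarantee of
Theorem~\ref{thm:weighted} holds. Both probability bounds were proved
conditionally on the past, so they apply to adaptive updates. Suppose $P_t$ is
nonempty, and let $O$ attain $\OPT_k(P_t)$. Every client is represented at
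least once and at most twice. The triangle inequality thus gives
\[
 \cost_{P_t}(S_t)\le E+\Phi_{Q_t}(S_t)\le E+172M\,\Phi_{Q_t}(O)
 \le E+172M\bigl(E+2\OPT_k(P_t)\bigr).
\]
By Lemma~\ref{lem:transport}, this is $O(\OPT_k(P_t))$.
\end{proof}

\section*{Concluding Remarks}

Constant recourse is the best possible order of magnitude, since deleting the
last client at a center forces a change. The aspect ratio now affects only the
running time, through the length of a descent and the number of initial swaps.

Our constants were chosen to keep the argument short, and they are far too
large for practical use. This is especially true of $K$, which governs the
recourse. It would be interesting to reach a small constant, as is known for
$k$-center~\cite{FS25}. Fan~\cite{Fan26} also extends the main theorem to
$k$-means; we have not treated that extension.

\section*{AI Methodology Statement}

This manuscript, including its proofs, was produced by an AI system (Claude).
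It has not been refereed or formally verified.

\end{document}
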